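# The Price of Dropping the Packing Property in the Hierarchical Gonzalez's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Chen, Yang and Wang answer threshold queries for the earth mover's distance (EMD) with a simplified net tree. It is built by running Gonzalez's algorithm separately inside every cluster, so it keeps the covering property and drops the packing property. We ask how much this simplification enlarges the levels of the tree. In $\mathbb{R}^d$, the worst-case ratio between the size of a level and the optimal cover of the same radius is $d^{\Theta(d)}$. Thus the loss stays bounded as the tree deepens, but it is super-exponential in the dimension. For data near a $k$-dimensional manifold, all levels sufficiently below the reach together lose only $k^{O(k)}$, in any ambient dimension. Low doubling dimension gives no such protection: a level can be quadratically larger than the optimal cover, and the known bound $2^{2\rho i}$ on level $i$ cannot be improved beyond $2^{(2\rho-6)i}$. Finally, exponential random shifts reduce the expected ratio to $2^{O(\rho)}$ while keeping the algorithm local.

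## 1 Introduction

Given two weighted point sets $A,B\subset\mathbb{R}^d$ of equal total weight, their *earth mover's distance* is the least average distance over which weight must be moved to turn $A$ into $B$. Ding *et al.* [5] decide whether it lies above or below a threshold $T$ by working from coarse to fine. They split $P=A\cup B$ with Gonzalez's algorithm [8], split each cluster again on its own, and continue, halving the radius $r_i$ at each level. Replacing the level-$i$ clusters by their centers changes the EMD by at most $2r_i$. The number $N_i$ of these clusters therefore determines the size of the instance passed to the EMD solver.

Centers in different branches are never compared, so they may be arbitrarily close. In other words, the tree lacks the *packing property* of a net tree. Ding *et al.* observe that correctness does not need this property. However, in doubling dimension $\rho$ their bound is $N_i\le 2^{2\rho i}$, whereas a net of the same radius has at most $2^{\rho(i+1)}$ points. We ask **whether the missing packing property really makes the tree larger, and by how much.** There are two natural settings.

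**i. Euclidean and manifold data.** Every level cuts the data along new bisectors, and a cut is never undone. A small ball can be cut at many successive levels. It is unclear whether the number of its pieces stays bounded, even on a smooth surface.

**ii. General doubling data.** The doubling dimension is commonly used as a substitute for the manifold assumption. One would like to know whether the two assumptions lead to the same behavior.

**Our contribution.** Let $\mathrm{Cov}(P,r)$ be the size of an optimal cover of radius $r$, so that $N_i\ge \mathrm{Cov}(P,r_i)$.

**(1)** In $\mathbb{R}^d$, every level of every input satisfies $N_i\le(40d)^{5d}\,\mathrm{Cov}(P,r_i)$. Near a $k$-dimensional manifold, $d$ can be replaced by $k$ after the first few levels (Theorem 1 and Corollary 1).

**(2)** A factor $d^{\Omega(d)}$ can occur (Theorem 2). A net loses at most $3^d$.

**(3)** There are Euclidean sets of doubling dimension $\rho$ with $N_i\ge 2^{(2\rho-6)i}$ and $N_i\ge \mathrm{Cov}(P,r_i)^2/9$ (Theorem 3). Hence the factor $2$ in the exponent of [5] is necessary for their algorithm.

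**(4)** Randomly shifting the bisectors gives $\mathbb{E}[N_i]\le 2^{O(\rho)}\mathrm{Cov}(P,r_i)$ (Theorem 4). This part applies a known technique.

### 1.1 Existing Methods for Bounding the Number of Cells

Navigating nets [11], net trees [9] and cover trees [1] keep all centers of a level separated, and their level sizes follow from a packing argument. The recent multiscale transport method of Maggioni [13] also counts its cells under a separation assumption. Local constructions are popular in similarity search. GNAT [2] recursively takes Voronoi cells, and the simplified cover tree [10] requires separation only among siblings. For the tree of [5], we know of no earlier lower bound, and of no upper bound other than the product of the branching factors.

Another line of work studies how quickly partition trees reduce cell diameters on data of low intrinsic dimension [3, 15]. Dhesi and Kar [4] also proved a packing lemma for random projection trees. It relies on the randomness of the cuts, whereas our cuts are determined by the input.

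Two earlier ideas enter our proofs. Liu, Paes Leme and Schneider [12] analyze contextual search through the volume of a convex set inflated by about $1/d$. We use a similar potential in Section 2. Their learner chooses balanced cuts and follows one branch, while we must count all branches of unbalanced multiway splits. Section 5 uses the exponential shifts of Miller, Peng and Xu [14], which Filtser [7] applied to construct partitions in which a small ball meets few clusters.

### 1.2 Preliminaries

Throughout, $P\subset\mathbb{R}^d$ is finite with $|P|\ge2$, balls are closed, and $\log$ has base $2$.

**Definition 1 (Gonzalez tree).** Fix $p_0\in P$, and put $r_0=\max_{p\in P}\|p-p_0\|$ and $r_i=r_0/2^i$. Each node $v$ has a *cell* $P_v$ and a *center* $p_v$. The root has level $0$, cell $P$ and center $p_0$. The children of a node $v$ of level $i-1$ are formed as follows.

1. Select a point of $P_v$.
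2. While some point of $P_v$ is farther than $r_i$ from the selected set, select a farthest one.
3. Assign each point of $P_v$ to a nearest selected point. Each selected point, with its cluster, becomes a child.

The tree is *standard* if Step 1 always selects $p_v$. We write $N_i$ for the number of nodes of level $i$.

This is the version in [5, Remark 1], which does not need to know $\rho$. The other version in [5] creates $2^{2\rho}$ children whether or not they are needed. We repeat a singleton cell at all later levels, since its weight still belongs to the EMD instance. Every node $v$ of level $i$ satisfies three properties.

- **(G1)** $p_v\in P_v\subset Ball(p_v,r_i)$.
- **(G2)** $\|p_v-p_w\|>r_i$ for every sibling $w$.
- **(G3)** $\|y-p_v\|\le\|y-p_w\|$ for every $y\in P_v$ and every sibling $w$.

Our upper bounds for this tree use only (G1)–(G3). Our lower bounds hold for the standard tree with a specified $p_0$, however ties are broken.

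**Definition 2 (Covering number and doubling dimension).** $\mathrm{Cov}(P,r)$ is the least number of radius-$r$ balls centered in $P$ that cover $P$. The doubling dimension of $P$ is the least $\rho$ such that every set $P\cap Ball(p,2r)$ with $p\in P$ can be covered by at most $2^\rho$ radius-$r$ balls centered in $P$.

We require the centers to lie in $P$, as is usual for metric spaces. A lower bound under this convention also holds when arbitrary centers are allowed.

**Claim 1.** *(i) $N_i\le 2^{2\rho i}$ [5]. (ii) If $Ball(x,r_i)$ meets at most $K$ cells of level $i$ for every $x\in P$, then $N_i\le K\cdot\mathrm{Cov}(P,r_i)$.*

For (i), a cell of level $i-1$ is covered by $2^{2\rho}$ balls of radius $r_i/2$, and each contains at most one child center by (G2). For (ii), every cell meets some ball of an optimal cover.

**Organization.** Sections 2 and 3 prove the upper and lower bounds in terms of the Euclidean dimension. Section 4 treats doubling sets, and Section 5 gives the randomized algorithm.

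## 2 Packing in Euclidean Space and on Manifolds

**High-level idea.** Fix a ball of radius $r_i$. Seen from a much coarser level, it is almost a point, and the cells meeting it lie in approximate cones with that apex. After rescaling, the cones of all levels can be compared in one unit ball. We thicken them so that none has tiny volume. The thickened cones overlap, so their volumes do not add up. However, their *squared* volumes sum to at most the squared volume of their parent.

**Theorem 1.** *Let $u$ be a node of level $i_0\le i$ in a Gonzalez tree. Let $x\in\mathbb{R}^d$, and suppose that a $k$-dimensional flat $F$ through $x$, $k\geq 1$, satisfies*
$$dist(y,F)\le\frac{\|y-x\|}{50k}+\frac{r_i}{8}\qquad\text{for all }y\in P_u.\tag{1}$$
*Then at most $(40k)^{5k}$ level-$i$ descendants of $u$ have cells meeting $Ball(x,r_i)$.*

**Corollary 1.** *(i) For every $P\subset\mathbb{R}^d$ and every $i$, we have $N_i\le(40d)^{5d}\,\mathrm{Cov}(P,r_i)$.*

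*(ii) Let $\mathcal M\subset\mathbb{R}^d$ be a compact $k$-dimensional $C^2$ submanifold without boundary, with reach at least $\tau$. Suppose every point of $P$ is within distance $\nu$ of $\mathcal M$. Let $i_0$ be the first level with $r_{i_0}\le\tau/(100k)$. Then, for all $i\ge i_0$ with $r_i\ge20\nu$,*
$$N_i\le(40k)^{5k}\,N_{i_0}\,\mathrm{Cov}(P,r_i).$$

**Remark 1.** The factor $N_{i_0}\le(1+200k\,r_0/\tau)^{2\rho}$ does not depend on $i$. For subsets of a fixed compact manifold we obtain $N_i=O(2^{ki})$, which is the optimal exponent.

We prepare the proof with two lemmas. Translate so that $x=0$, and put
$$r=r_i,\qquad \eta=\frac1{20k},\qquad m=\lceil\log(20k)\rceil .$$
Call a node of level at most $i$ in the subtree of $u$ *active* if its cell meets $Ball(0,r)$. We may assume that $u$ is active. By (G1), an active node $v$ of level $j$ has $\|p_v\|\le2r_j$. Call level $j$ *coarse* if $i_0<j\le i-m$. At such a level, $r\le\eta r_j$.

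For active siblings $v,w$, let $n_{vw}=(p_v-p_w)/\|p_v-p_w\|$. Let $K_u$ be the unit ball of $F$. For an active child $v$ of a node $g$, define
$$K_v=\{z\in K_g:\ \langle n_{vw},z\rangle\ge-\eta\ \text{ for all active siblings }w\text{ of }v\}.$$
Each $K_v$ is convex and contains $\eta K_u$. Below, $\mathrm{vol}$ is $k$-dimensional volume.

**Lemma 1.** *For every active node $v$ at a coarse level, there is $z_v\in K_v$ with $\langle n_{vw},z_v\rangle\ge1/5$ for all active siblings $w$.*

*Proof.* Consider any active siblings $v',w'$ of level $j'$, and write their bisector as $\{y:\langle n_{v'w'},y\rangle=b\}$. By (G3), their cells lie on opposite sides of it. Both cells meet $Ball(0,r)$, so $|b|\le r$. Together with (G2), this gives
$$\langle n_{v'w'},y\rangle\ge-r\quad(y\in P_{v'}),\qquad\langle n_{v'w'},p_{v'}\rangle\ge r_{j'}/2-r.\tag{2}$$

Let $j$ be the level of $v$, and let $z_v$ be the orthogonal projection of $p_v/(2r_j)$ onto $F$. Then $\|z_v\|\le1$. By (1),
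$$\Big\|z_v-\frac{p_v}{2r_j}\Big\|\le\frac1{50k}+\frac\eta{16}<\frac\eta2 .$$
Every linear constraint defining $K_v$ comes from a node $v'$ whose cell contains $p_v$. So (2) gives $\langle n_{v'w'},z_v\rangle\ge-r/(2r_j)-\eta/2\ge-\eta$, and hence $z_v\in K_v$. The second part of (2) gives $\langle n_{vw},z_v\rangle\ge1/4-\eta\ge1/5$. ∎

**Lemma 2.** *If the active children $v_1,\dots,v_t$ of $g$ lie at a coarse level, then $\sum_a\mathrm{vol}(K_{v_a})^2\le\mathrm{vol}(K_g)^2$.*

*Proof.* Write $V_a=\mathrm{vol}(K_{v_a})$, and let $V_1$ be the largest. Put $\theta=10\eta=1/(2k)$ and
$$K'_a=(1-\theta)K_{v_a}+\theta z_{v_a}.$$
By convexity $K'_a\subset K_{v_a}$. Its volume is $(1-\theta)^kV_a\ge V_a/2$.

For $b\ne a$ and $z\in K'_a$, Lemma 1 gives $\langle n_{v_av_b},z\rangle\ge-(1-\theta)\eta+2\eta>\eta$. Every $z\in K_{v_b}$ satisfies $\langle n_{v_av_b},z\rangle\le\eta$. Hence $K_{v_1},K'_2,\dots,K'_t$ are pairwise disjoint subsets of $K_g$, and
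$$\mathrm{vol}(K_g)^2\ge\Big(V_1+\frac12\sum_{a\ge2}V_a\Big)^2\ge V_1^2+V_1\sum_{a\ge2}V_a\ge\sum_aV_a^2 .\qquad∎$$

*Proof* **(of Theorem 1).** We have $\mathrm{vol}(K_v)\ge\eta^k\mathrm{vol}(K_u)$ for every active $v$. Applying Lemma 2 level by level, we find at most $\eta^{-2k}=(20k)^{2k}$ active nodes at level $\max\{i_0,i-m\}$.

At most $m$ levels remain. At such a level $j$, the center of an active node is within $r_j/25+r_j/8<r_j/6$ of $F$. The projections onto $F$ of the centers of active siblings are therefore more than $2r_j/3$ apart, and they have norm at most $2r_j$. Comparing volumes, each node has at most $7^k$ active children. Since $2^m<40k$, the total is at most $(20k)^{2k}\,8^{km}\le(40k)^{5k}$. ∎

*Proof* **(of Corollary 1).** For (i), take $u$ to be the root and $F=\mathbb{R}^d$, and use Claim 1(ii).

For (ii), we use Federer's inequality [6, Theorem 4.18]: for $x',y'\in\mathcal M$,
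$$dist(y'-x',T_{x'}\mathcal M)\le\|y'-x'\|^2/(2\tau).$$
Fix $x\in P$ and a node $u$ of level $i_0$ whose cell meets $Ball(x,r_i)$. Let $x'\in\mathcal M$ be within $\nu$ of $x$, and put $F=x+T_{x'}\mathcal M$. For $y\in P_u$ we have $\|y-x\|+2\nu\le4r_{i_0}\le\tau/(25k)$. Hence
$$dist(y,F)\le2\nu+\frac{(\|y-x\|+2\nu)^2}{2\tau}\le2\nu+\frac{\|y-x\|+2\nu}{50k}\le\frac{\|y-x\|}{50k}+\frac{r_i}8 .$$
Apply Theorem 1 to each of the at most $N_{i_0}$ nodes $u$, and then use Claim 1(ii). ∎

## 3 A Matching Lower Bound in $\mathbb{R}^d$

**High-level idea.** Cutting once along each coordinate produces only $2^d$ cells at the origin. To produce more, we must reuse coordinates, and each reuse needs widely separated centers inside an already narrow cone.

We index the coordinates by the points of the affine plane over $\mathbb{F}_q$. Each split uses the $q$ coordinates on one line and has $2^{\Omega(q)}$ outcomes. Two lines share at most one point, so a new center violates an old constraint only slightly. A small correction, common to all siblings, repairs this. The corrections grow by a constant factor for each parallel class of lines. We can therefore afford $\Omega(\log q)$ classes, which gives $2^{\Omega(q^2\log q)}$ cells.

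**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$, there are $P\subset\mathbb{R}^d$, $p_0\in P$ and a level $i$ for which the standard Gonzalez tree has $N_i\ge d^{\,cd}\,\mathrm{Cov}(P,r_i)$.*

Let $q$ be a large prime, $L=\lfloor\log_{36}(q/50)\rfloor$ and $M=qL$. Fix a code $\mathcal C\subset\{\pm1\}^q$ with
$$|\mathcal C|\ge e^{q/32},\qquad\langle\sigma,\sigma'\rangle\le q/4\quad\text{for distinct }\sigma,\sigma'\in\mathcal C .$$
The usual greedy construction gives such a code. Indeed, by Hoeffding's inequality each chosen word excludes at most an $e^{-q/32}$ fraction of the cube.

We regard the words over $\mathcal C$ of length at most $M$ as a tree, ordered by prefixes. The next lemma supplies the directions of the centers.

**Lemma 3.** *There are vectors $y_\alpha\in\mathbb{R}^{q^2+M}$, indexed by the nonempty words, such that:*

*(a) $1\le\|y_\alpha\|^2\le1.01$, and siblings have equal norms;*

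*(b) $\|y_\alpha-y_\beta\|^2\ge3/2$ for siblings $\alpha,\beta$;*

*(c) $\langle y_\alpha,y_\gamma\rangle\le0.11$ if $\gamma$ is a child of $\alpha$;*

*(d) $\langle y_\gamma,y_\alpha-y_\beta\rangle>0$ if $\alpha,\beta$ are siblings and $\alpha$ is a prefix of $\gamma$ (possibly $\alpha=\gamma$).*

*Proof.* List the lines of slopes $1,\dots,L$ in $\mathbb{F}_q^2$ as $\Lambda_1,\dots,\Lambda_M$, in nondecreasing order of slope. Order the points on each line, so that a codeword assigns a sign to each of them. Put $a_\ell=4\cdot6^{L-\ell}/q$, and let $b_s=a_\ell$ when $\Lambda_s$ has slope $\ell$. Then
$$\frac1q+\frac54\sum_{\ell'>\ell}a_{\ell'}=\frac{a_\ell}4,\qquad\sum_{s=1}^Mb_s^2\le\frac{16\cdot36^L}{35q}<0.01.\tag{3}$$

*Construction.* Start with an orthonormal basis consisting of $f^0_j$ for $j\in\mathbb{F}_q^2$ and $g_1,\dots,g_M$. Along a word $\gamma=\sigma_1\cdots\sigma_t$, define for $s=1,\dots,t$
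$$u_s=\frac1{\sqrt q}\sum_{j\in\Lambda_s}\sigma_{s,j}f^{s-1}_j,\qquad f^s_j=\begin{cases}f^{s-1}_j+\dfrac{\sigma_{s,j}}{\sqrt q}(g_s-u_s),&j\in\Lambda_s,\\[2mm] f^{s-1}_j,&j\notin\Lambda_s.\end{cases}\tag{4}$$
Thus $f^s_j$ is the image of $f^{s-1}_j$ under the reflection exchanging $u_s$ and $g_s$. By induction, the vectors $u_1,\dots,u_s$, the $f^s_j$, and $g_{s+1},\dots,g_M$ form an orthonormal basis. Applying the reflection to the definition of $u_s$ gives
$$g_s=\frac1{\sqrt q}\sum_{j\in\Lambda_s}\sigma_{s,j}f^s_j.\tag{5}$$
The vectors $u_s$ and $f_j^s$ depend only on $\sigma_1,\dots,\sigma_s$. Define
$$y_\gamma=u_t+\sum_{s<t}b_su_s .$$

Property (a) follows from (3). Siblings differ only in the term $u_t$. If their last letters are $\sigma$ and $\sigma'$, their squared distance is $2-2\langle\sigma,\sigma'\rangle/q\ge3/2$, which is (b). For $|\alpha|=t$, the inner product in (c) equals $b_t+\sum_{s<t}b_s^2\le0.11$. The case $\alpha=\gamma$ of (d) follows from (a) and (b).

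*Proper prefixes.* Fix $\gamma$ of length $t$ and write $y=y_\gamma$. For $s<t$, put
$$S_s=\frac1{\sqrt q}\sum_{j\in\Lambda_s}|\langle y,f^s_j\rangle| .$$
By (5), $|\langle y,g_s\rangle|\le S_s$. By (4), for $j\in\Lambda_s$,
$$\langle y,f^{s-1}_j\rangle=\langle y,f^s_j\rangle+\frac{\sigma_{s,j}}{\sqrt q}\big(b_s-\langle y,g_s\rangle\big).\tag{6}$$

We show that $S_s\le b_s/4$ by downward induction on $s$. Let $\Lambda_s$ have slope $\ell$. The coordinate $\langle y,f^{t-1}_j\rangle$ is $\pm1/\sqrt q$ on $\Lambda_t$ and zero elsewhere, and $|\Lambda_s\cap\Lambda_t|\le1$.

Now pass from $f^{t-1}_j$ back to $f^s_j$. By (6) and the induction hypothesis, each index $s'$ with $s<s'<t$ and $j\in\Lambda_{s'}$ changes the coordinate by at most $5b_{s'}/(4\sqrt q)$. A point $j\in\Lambda_s$ lies on no other line of slope $\ell$, and on one line of each larger slope. Summing over the $q$ points of $\Lambda_s$ and using (3), we get
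$$S_s\le\frac1q+\frac54\sum_{\ell'>\ell}a_{\ell'}=\frac{b_s}4 .$$

Finally, let $\alpha=\sigma_1\cdots\sigma_s$ with $s<t$, and let its sibling $\beta$ end in $\sigma'$. By (6),
$$\begin{aligned}\langle y,y_\alpha-y_\beta\rangle&=\frac1{\sqrt q}\sum_{j\in\Lambda_s}(\sigma_{s,j}-\sigma'_j)\langle y,f^s_j\rangle+\Big(1-\frac{\langle\sigma_s,\sigma'\rangle}q\Big)\big(b_s-\langle y,g_s\rangle\big)\\&\ge-\frac{b_s}2+\frac34\cdot\frac{3b_s}4>0 .\qquad∎\end{aligned}$$

*Proof* **(of Theorem 2).** By Bertrand's postulate, choose a prime $q$ with $d/8\le q^2\le d/2$. For large $d$ we have $q^2+M+2\le d$. So there are orthonormal vectors $e,e'$ orthogonal to all $y_\alpha$.

*The point set.* Let $\zeta=2^{-5}$ and $J=|\mathcal C|^{M+1}$. Choose $i$ so large that $(3J+1)2^{-i}\le\zeta^{M+1}$. The set $P$ contains the following points.

- For each word $\alpha$ of length $t\ge1$, the point $x_\alpha=0.85\,\zeta^t\big(y_\alpha+(-1)^te/2\big)$.
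- For each word $\alpha$ of length $M$, a *tail* of $J$ points $2^{-i}(y_\alpha/4+3ne')$, $n=1,\dots,J$. Their norms are at most $\zeta^{M+1}$.
- The point $p_0=x_\emptyset=\mu e$, where $\mu$ is chosen so that $r_0=1$.

All points other than $p_0$ have norm at most $\zeta$, and the points $x_\alpha$ with $|\alpha|=1$ have negative $e$-coordinate. By continuity, a suitable $\mu\in[1-\zeta,1]$ exists.

By Lemma 3(a) and (b), a word $\alpha$ of length $t\ge1$ has $0.95\zeta^t\le\|x_\alpha\|\le0.96\zeta^t$, and $\|x_\alpha-x_\beta\|>\zeta^t$ for every sibling $\beta$. For a word $\alpha$ of length $t\ge0$ and a child $\gamma$, we also have
$$\langle x_\alpha,x_\gamma\rangle\le-0.1\,\zeta^{2t+1}.\tag{7}$$
For $t\ge1$ this follows from Lemma 3(c), and for $t=0$ it is immediate.

*The execution.* Let $P_\alpha$ consist of the points $x_\gamma$ and the tails of all words $\gamma$ having $\alpha$ as a prefix. We claim that for each $\alpha$ of length $t$, level $5t$ has a node with center $x_\alpha$ and cell $P_\alpha$. This holds for $t=0$, so assume it for some $t<M$.

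Call the points $x_\gamma$, for the children $\gamma$ of $\alpha$, the *candidates*. Call the other points of $P_\alpha\setminus\{x_\alpha\}$ *deep*. Deep points have norm at most $\zeta^{t+2}$, so their squared distance from $x_\alpha$ is at most $\|x_\alpha\|^2+3\zeta^{2t+2}$. By (7), the squared distance of a candidate is at least $\|x_\alpha\|^2+0.2\zeta^{2t+1}$, which is larger.

Therefore level $5t+1$, whose radius is $\zeta^t/2$, selects a candidate after $x_\alpha$. The set $P_\alpha\setminus\{x_\alpha\}$ has diameter at most $2\zeta^{t+1}=r_{5t+4}$, and its distance from $x_\alpha$ exceeds $0.9\zeta^t$. It becomes one cell, centered at that candidate, and stays intact through level $5t+4$.

At level $5t+5$ the radius is $\zeta^{t+1}$. The candidates are pairwise farther apart than this. Every deep point is within $(0.96+\zeta)\zeta^{t+1}<\zeta^{t+1}$ of every candidate. So exactly the candidates are selected. They have equal norms, and their differences are positive multiples of the differences of the corresponding vectors $y_\gamma$. By Lemma 3(d), each deep point is strictly nearest to the candidate whose word is a prefix of its own. This proves the claim.

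*Counting.* Different tails lie in different cells from level $5M$ onward. Points of one tail are at least $3r_i$ apart, so they lie in different cells of level $i$. Hence $N_i\ge J|\mathcal C|^M$.

There are at most $J$ points $x_\alpha$. All tail points with the same index $n$ lie within $r_i$ of one another. Hence $\mathrm{Cov}(P,r_i)\le2J$, and
$$\frac{N_i}{\mathrm{Cov}(P,r_i)}\ge\frac12|\mathcal C|^M\ge\frac12e^{q^2L/32}=d^{\,\Omega(d)}.\qquad∎$$

## 4 A Quadratic Loss for Doubling Sets

**High-level idea.** We take a hierarchy in which each cluster has $\lambda$ subclusters. Each subcluster has $\lambda$ sites that protrude just enough for Gonzalez's algorithm to select them all. Every deeper site is equidistant from these. We replace it by several nearby points, which lean toward different centers. Each cell then has at least $\lambda^2$ children, although the geometry branches only $\lambda$ ways.

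**Theorem 3.** *For all integers $\lambda\ge2$ and $h\ge1$, there are a finite Euclidean set $P$ of doubling dimension $\rho\le\log\lambda+3$ and a point $p_0\in P$ such that the standard Gonzalez tree satisfies*
$$\mathrm{Cov}(P,r_h)\le3\lambda^h\qquad\text{and}\qquad N_h\ge\lambda^{2h}\ge2^{(2\rho-6)h}.$$

**Remark 2.** (i) The query algorithm of [5] cancels the weights of $A$ and $B$ inside each cell. If both sets are supported on $P$ with generic weights of equal total, no proper cell cancels completely. So Theorems 2 and 3 also give lower bounds on the sizes of its EMD instances.

(ii) The ambient dimension in Theorem 3 grows with $h$. By Corollary 1(i), this is unavoidable.

**The construction.** For $0\le j\le h$, put
$$w_j=(2(h-j)+8)\kappa,\qquad 2H_j=4^{-j}+\kappa-2w_j,$$
where $\kappa>0$ is small enough that $H_0>\dots>H_h>0$. Words in this section are over $[\lambda]=\{1,\dots,\lambda\}$, and $a|l$ is the prefix of $a$ of length $l$. We use three kinds of *sites* $c_{a,\beta}$, each with an *excess* $\mathrm{ex}$:

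- the root site $c_{\emptyset,1}$, with excess $w_0$;
- the sites $c_{a,\beta}$ for $1\le|a|\le h$ and $\beta\in[\lambda]$, with excess $w_{|a|}$;
- the *anchors* $c_{a,0}$ for $|a|=h$, with excess $0$.

Take all vectors $e_a$ and $e_{a,\beta}$ to be orthonormal, and place the sites at
$$c_{a,\beta}=\sum_{l=1}^{|a|}\sqrt{H_{l-1}-H_l}\;e_{a|l}+\sqrt{H_{|a|}+\mathrm{ex}(c_{a,\beta})}\;e_{a,\beta}.$$
If the words of two distinct sites $c,c'$ have longest common prefix of length $m$, then
$$\|c-c'\|^2=2H_m+\mathrm{ex}(c)+\mathrm{ex}(c').\tag{8}$$

The set $P$ consists of $p_0=p_{\emptyset,\emptyset}=c_{\emptyset,1}$, the anchors, and one point
$$p_{a,b}=c_{a,b_j}+\frac{\xi_{a,b}}{\sqrt j}\sum_{l=1}^je_{a|l,\,b_l}$$
for every pair $a,b\in[\lambda]^j$ with $1\le j\le h$. To define the displacements $\xi_{a,b}$, list the pairs in nonincreasing order of length and give them the values $\xi,\xi^2,\xi^3,\dots$. Longer pairs are thus displaced much more than shorter ones.

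We take $\xi>0$ sufficiently small, and $o(1)$ refers to $\xi\to0$ with everything else fixed. A point inherits the word and the excess of its site. The points sharing a site form a *clump*.

By (8), $r_0^2=1-\kappa+o(1)$. Hence, for $1\le j\le h$,
$$4^{-j}-\kappa/2<r_j^2<4^{-j}.\tag{9}$$

**Claim 2.** *The doubling dimension of $P$ is at most $\log\lambda+3$, and $\mathrm{Cov}(P,r_h)\le3\lambda^h$.*

We prove Claim 2 in Section 7.

**Lemma 4.** *For $0\le j\le h$ and $a,b\in[\lambda]^j$, level $j$ has a node with center $p_{a,b}$. Its cell consists of all $p_{a',b'}$ with $a'|j=a$ and $b'|j=b$, together with some anchors (possibly none) whose words begin with $a$.*

*Proof.* The root satisfies the statement. Consider such a node at level $j-1$. Call the $\lambda^2$ points $p_{a\alpha,b\beta}$ with $\alpha,\beta\in[\lambda]$ the *candidates*. Call the other non-center points of the cell *deep*. The *type* of a non-center point is the $j$-th letter of its word. Candidates have distinct sites and excess $w_j$. Deep points have excess at most $w_j-2\kappa$.

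*Selection.* Suppose the selected set $S$ consists of the center and some candidates. By (8), every unselected point $y$ of type $\alpha$ satisfies
$$dist(y,S)^2=\mathrm{ex}(y)+D_\alpha+o(1).$$
Here $D_\alpha\ge2H_j+w_j$ depends only on $\alpha$ and $S$. Equality holds if $S$ contains a candidate of type $\alpha$.

An unselected candidate therefore has squared distance at least $4^{-j}+\kappa-o(1)>r_j^2$. Now let $y$ be deep. If a candidate of its type has been selected, its squared distance is at most $4^{-j}-\kappa+o(1)<r_j^2$ by (9). Otherwise, it is strictly closer to $S$ than the candidates of its type. Hence the algorithm selects all candidates and no deep point.

*Assignment.* By (8), each deep point goes to a candidate of its own type. This settles the anchors. Let $y=p_{a',b'}$ have length $j'>j$ and type $\alpha$. The quantity $\|y-c_{a\alpha,\beta}\|^2$ is the same for all $\beta\in[\lambda]\setminus\{b'_j\}$. For $\beta=b'_j$, it is smaller by
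$$2\xi_{a',b'}\sqrt{(H_j+w_j)/j'}.$$
Moving from these sites to the candidates changes the squared distances by only $O(\xi\cdot\xi_{a',b'})$. So $y$ is assigned to $p_{a\alpha,\,bb'_j}$, as required. ∎

*Proof* **(of Theorem 3).** Lemma 4 with $j=h$ gives $\lambda^{2h}$ distinct nodes. Claim 2 gives the remaining assertions. ∎

## 5 Shifted Hierarchical Gonzalez's Algorithm

**High-level idea.** Both lower bounds aim the bisectors of many levels at one small ball. If the boundaries are shifted at random, a coarse level is unlikely to cut that ball at all. We use exponential shifts as in [14, 7].

> **Algorithm 1: splitting a node $v$ of level $j-1$**
>
> 1. Run Gonzalez's algorithm on $P_v$ until the radius is at most $r_j/2$. Let $c_1,\dots,c_m$ be the selected points.
> 2. Draw independent exponential variables $s_1,\dots,s_m$ of rate $\beta=2\ln(2m)/r_j$. If one exceeds $r_j/2$, redraw them all.
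> 3. Assign each $y\in P_v$ to a center $c_a$ minimizing $\|y-c_a\|-s_a$.

**Theorem 4.** *Let $P$ have $n$ points and doubling dimension $\rho$. The tree built by Algorithm 1 always satisfies (G1), and*
$$\mathbb{E}[N_i]\le2^{18\rho+6}\,\mathrm{Cov}(P,r_i)\qquad\text{for every }i.$$
*Each level takes $O(2^{3\rho}nd)$ expected time and $O(nd)$ space. The value of $\rho$ need not be known.*

**Remark 3.** The error bound $2r_i$ for the coarse EMD instance uses only (G1), so the randomness never affects correctness. Let $\Delta$ be the larger of the enclosing radii of $A$ and $B$, let $\epsilon\Delta$ be the allowed error, and put $\delta=\max\{|\mathcal{EMD}(A,B)-T|,\epsilon\Delta\}$. The first level with $r_i\le\delta/5$ suffices to answer the query. Its expected size is $2^{O(\rho)}(1+\Delta/\delta)^\rho$, where $\rho$ refers to $A\cup B$. This matches the bound for a full net tree, while all cells are still processed independently.

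*Proof* **(of Theorem 4).** A point $y$ has a center within $r_j/2$, and all shifts lie in $[0,r_j/2]$. So its assigned center is within $r_j$. The centers are more than $r_j/2$ apart, so each is assigned to itself. This proves (G1).

Covering $P_v$ by balls of radius $r_j/4$ gives $m\le2^{3\rho}$. A draw in Step 2 fails with probability at most $me^{-\beta r_j/2}=1/2$. The time and space bounds follow.

Fix $x\in P$ and $j\le i$, and condition on the tree down to level $j-1$. Suppose that $S=P_v\cap Ball(x,r_i)$ contains a point $y_0$. Let $X\geq1$ be the number of children of $v$ meeting $S$. We may assume $m\ge2$. First ignore the redrawing, and put
$$t_a=\|y_0-c_a\|+\max_{b\ne a}\big(s_b-\|y_0-c_b\|\big).$$
The events $s_a>t_a$ are disjoint. Since $S$ has diameter at most $2r_i$, the center $c_a$ can receive a point of $S$ only if $s_a\ge t_a-4r_i$. The variable $s_a$ is exponential and independent of $t_a$, so
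$$\Pr[s_a\ge t_a-4r_i]\le e^{4\beta r_i}\Pr[s_a>t_a].$$
Summing over $a$ gives $\mathbb{E}[X]\le e^{4\beta r_i}$.

Redrawing conditions on an event of probability at least $1/2$, which at most doubles $\mathbb{E}[X-1]$. In the actual algorithm, therefore,
$$\mathbb{E}[X]\le2e^{4\beta r_i}-1\le e^{8\beta r_i}=(2m)^{16r_i/r_j}.$$
We also have $X\le m$. Multiplying over the levels, the expected number of level-$i$ cells meeting $Ball(x,r_i)$ is at most
$$\big(2^{3\rho+1}\big)^{\sum_{l\ge0}\min\{1,\,16\cdot2^{-l}\}}=2^{18\rho+6}.$$
Summing over the balls of an optimal cover completes the proof. ∎

## 6 Future Work

We have determined the cost of dropping the packing property, up to the constant in the exponent of $d^{\Theta(d)}$ in Euclidean space and up to an additive constant in the exponent $2\rho$ for doubling sets. Our lower bounds are worst-case constructions with points very close to bisectors, and we have not measured the loss on real data. A smoothed analysis of the unshifted tree would be useful. It is also open how small the ambient dimension in Theorem 3 can be. Corollary 1 shows only that $d\log d=\Omega(h\log\lambda)$.

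## 7 Proof of Claim 2

Let $Q_a$ be the set of points of $P$ whose words begin with $a$. Define $R_0>\dots>R_h>0$ by
$$R_j^2=2H_j+w_j+\kappa=4^{-j}-w_j+2\kappa .$$
We need three facts.

**(F1)** If $|a|=j$, then $Q_a$ lies in the ball of radius $R_j$ around any of its anchors. This follows from (8), since points of $Q_a$ have excess at most $w_j$.

**(F2)** Let $1\le j\le h$. Two points from different clumps, whose words have longest common prefix shorter than $j$, are more than $2R_j$ apart. Indeed, their squared distance is at least $2H_{j-1}-o(1)$, and
$$2H_{j-1}-4R_j^2=2w_j-11\kappa\ge5\kappa .$$

**(F3)** The part of a clump inside a ball of radius $2r$ is covered by three radius-$r$ balls centered in $P$. To see this, assume that the part has at least three points, with displacements $t_1>t_2>\cdots$. Taking $\xi\le1/4$ gives $t_{l+1}\le t_l/4$. The first two points are at least $3t_1/4$ and at most $4r$ apart, so $t_3\le t_1/16\le r/3$. All points from the third onward are then within $2r/3$ of the third.

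Now fix $p\in P$ and $r>0$. Let $j\in\{1,\dots,h\}$ be the largest index with $r<R_j$, and let $j=0$ if there is none.

If the word of $p$ is shorter than $j$, then $Ball(p,2r)$ meets only the clump of $p$ by (F2). Three balls suffice by (F3).

Otherwise $P\cap Ball(p,2r)\subset Q_a$, where $a$ is the length-$j$ prefix of the word of $p$. This follows from (F2) for $j\ge1$ and is trivial for $j=0$. The set $Q_a$ consists of at most $\lambda+1$ clumps with word $a$ and, if $j<h$, the $\lambda$ sets $Q_{a\alpha}$. By (F1), each $Q_{a\alpha}$ is covered by one ball of radius $R_{j+1}\le r$. By (F3), a total of $3(\lambda+1)+\lambda\le8\lambda$ balls suffices. Hence $\rho\le\log\lambda+3$.

Finally, $R_h^2=4^{-h}-6\kappa<r_h^2$ by (9). Use one ball of radius $r_h$ for each $Q_a$ with $|a|=h$, and one for each clump with a shorter word. This gives
$$\mathrm{Cov}(P,r_h)\le\lambda^h+1+\sum_{j=1}^{h-1}\lambda^{j+1}\le3\lambda^h .\qquad∎$$
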